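# Sharp Wasserstein Stability of Two Stage Conic Stochastic Programs with Full Random Recourse under a Density Condition

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study how two stage conic stochastic programs with full random recourse, including second-order conic ones, respond to a change of the probability distribution. Suppose that the first stage set is compact and convex, that the recourse function grows at most linearly, and that, outside a compact set of regular scenarios, the nominal distribution has a density with a radially decreasing majorant of finite first moment. We prove that the optimal value satisfies a Lipschitz estimate in every Wasserstein distance of order $p>2$. The recourse function may be discontinuous. No Slater condition, attainment or dual boundedness is required, and the perturbed distribution needs no density. For $1\le p\le 2$ we find the optimal moduli of continuity. With bounded multipliers, the optimal exponent in the Fortet-Mourier metrics of orders one and three is $2/3$. We also show that the Lipschitz estimate stated by Duan, Xu, Guo and Zhang fails under their hypotheses. Estimates for solution sets and for empirical approximations with inexact data follow.

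**Key words:** conic optimization, random recourse, quantitative stability, Wasserstein distance, constraint qualification.

**2020 MSC:** 90C15, 90C31.

## 1 Introduction

We are concerned with the two stage stochastic program

$$
\min\{F_P(x):=d^Tx+\mathbb E_P[\theta(x,\xi)]\ :\ x\in X\},\tag{1.1}
$$

where $X\subset\Re^n$ and $P$ is a Borel probability measure on a Borel set $\Xi$ of scenarios $\xi=(c,A,B,T,b)$. The recourse function is

$$
\theta(x,\xi):=\inf_{y\in\Re^m}\{c^Ty:\ (By,\ Ay+Tx-b)\in K\}.\tag{1.2}
$$

Here $K\subsetneq\Re^k\times\Re^l$ is a closed convex cone with an interior point of the form $(0,e)$. A product of second-order cones and $e=(1,\dots,1)^T$ give the constraints

$$
(Ay+Tx-b)_i\ge\|B^iy\|_2,\qquad i=1,\dots,l.\tag{1.3}
$$

The choice $k=0$ admits every cone with nonempty interior, for example the nonnegative orthant or the semidefinite cone. We write $v(P)$ and $S(P)$ for the optimal value and the solution set of (1.1), and ask how they change when $P$ is replaced by another measure $Q$ on $\Xi$.

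Rachev and Römisch [11] answered this question for fixed linear recourse in terms of the Fortet-Mourier metrics $\zeta_p$. Römisch and Wets [14] admitted a random recourse matrix under a Lipschitz condition on the dual feasible set. Han and Chen [6] and Jiang and Chen [7] treated full random linear recourse by first proving that $\theta$ is locally Lipschitz. More recently, Peyrousset and Tran [10] obtained stability for transport costs that dominate the increments of $\theta$. Lei, Shu and Sun [8] studied Wasserstein sensitivity for conic recourse with a fixed matrix and a compact dual feasible set. These approaches rely on regularity of the second stage throughout the scenario set.

The closest work, and our starting point, is that of Duan, Xu, Guo and Zhang [2] on the model (1.3). They assume that $\Xi$ is closed and convex, that the Slater condition holds, that second stage solution sets are compact, and that dual solutions are uniformly bounded. Their Theorem 3.3 asserts that

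$$
|v(P)-v(Q)|\le L\,\zeta_3(P,Q)\tag{1.4}
$$

for $Q$ near $P$, together with a corresponding estimate for solution sets. The constant in their proof depends on a truncation radius, which in turn depends on $\zeta_3(P,Q)$. We show in Theorem 3.4 that (1.4) is false in general. Their hypotheses yield no common modulus of continuity, even when imposed at every scenario rather than on a dense subset. Some further restriction is therefore needed.

We place that restriction on the nominal measure. Outside a compact set of regular scenarios, which may be empty, $P$ must have a density in $(c,A,b)$ with a suitably integrable, radially decreasing majorant. In return, the four hypotheses just listed are replaced by polynomial growth of $\theta$, and the cone is general. For compact convex $X$ and linear growth, Theorem 3.3 bounds $|v(P)-v(Q)|$ by a constant times the following functions of the Wasserstein distance $w=W_p(P,Q)\le1$, where $\ell(w):=\log(2+1/w)$.

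| | $1\le p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|
| linear growth only | $(w^2\ell(w))^{p/(p+2)}$ | $w\,\ell(w)$ | $w$ |
| bounded multipliers | $w^{2p/(p+2)}$ | $w\,\ell(w)^{1/2}$ | $w$ |

Theorem 3.4 shows that the entries for $p\le2$ cannot be improved. In particular, $p>2$ is the exact range of Lipschitz stability. If the hypotheses of [2] hold at every scenario and $P$ has bounded support, no density is needed and we recover (1.4), with $\zeta_1$ in place of $\zeta_3$.

The main step is Theorem 3.2. Among conic programs with bounded data and bounded optimal values, those whose pointwise Lipschitz constant exceeds $t$ have volume $O(t^{-2}\log t)$. This does not follow from the perturbation theory of Renegar [12]. His bounds involve the reciprocal distance to ill-posedness, whose tail is in general of order $1/t$, so they need not be integrable.

Several ingredients have antecedents. The convex combinations in Theorem 3.1 follow Robinson [13], and releasing one constraint while fixing the others is a device used by Dunagan, Spielman and Teng [3]. The rarity of thin caps is in the spirit of Ewald, Larman and Rogers [4]. Pointwise Lipschitz inequalities with integrable constants go back to Hajłasz [5], and were applied to coupled random vectors by Taguchi, Tanaka and Yuasa [16]. For smooth integrands, the connection between $W_p$-sensitivity and the $L^{p/(p-1)}$ norm of the gradient appears in Bartl, Drapeau, Obłój and Wiesel [1].

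Section 2 fixes notation. Section 3 proves the stability estimates and their sharpness. Section 4 treats empirical approximations, and Section 5 concludes.

## 2 Preliminary

For vectors, matrices and tuples of them, $\|\cdot\|$ is the largest absolute value of an entry. Other norms only change constants. We write $\mathbb B$ for the closed unit ball, $\mathbf 1_i$ for the $i$th unit vector, vol for Lebesgue measure, and $\langle\xi\rangle:=\max\{1,\|\xi\|\}$. The value of a constant $C$ may change from line to line.

**Definition 2.1.** Let $1\le p<\infty$. For probability measures $P,Q$ on $\Xi$, the Wasserstein distance $W_p(P,Q)$ is the minimum of $(\mathbb E\|\xi-\xi'\|^p)^{1/p}$ over all pairs with $\xi\sim P$ and $\xi'\sim Q$. For measures with finite $p$th moments, $\zeta_p(P,Q)$ is the supremum of $|\int f\,d(P-Q)|$ over all $f$ satisfying

$$
|f(\xi)-f(\xi')|\le\max\{\langle\xi\rangle,\langle\xi'\rangle\}^{p-1}\|\xi-\xi'\|,\qquad\xi,\xi'\in\Xi.
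$$

By Kantorovich-Rubinstein duality, $W_1=\zeta_1\le\zeta_3$.

**Definition 2.2.** For $\varepsilon\ge0$ let $S_\varepsilon(Q):=\{x\in X:F_Q(x)\le v(Q)+\varepsilon\}$. As in [2, 14], put

$$
\psi_P(\tau):=\inf\{F_P(x)-v(P):x\in X,\ \operatorname{dist}(x,S(P))\ge\tau\},
$$

and $\psi_P^{-1}(t):=\sup\{\tau\ge0:\psi_P(\tau)\le t\}$.

**Definition 2.3.** An *instance* is a tuple $\eta=(c,A,B,h)$. Its value is

$$
\vartheta(\eta):=\inf\{c^Ty:(By,Ay-h)\in K\}\in[-\infty,\infty].
$$

The instance is *regular* if $(By,Ay-h)\in\operatorname{int}K$ for some $y$ and its solution set is nonempty and bounded. A *multiplier* is a point $(\nu,\mu)$ of the dual cone $K^*$ with $B^T\nu+A^T\mu=c$ and $h^T\mu=\vartheta(\eta)$.

Thus $\theta(x,\xi)=\vartheta(\eta(x,\xi))$, where $\eta(x,\xi):=(c,A,B,b-Tx)$. For $R>0$ we have $\vartheta(\eta/R)=\vartheta(\eta)/R$, and $\eta/R$ has the same multipliers as $\eta$.

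Since $(0,e)\in\operatorname{int}K$, the set $\Delta:=\{(\nu,\mu)\in K^*:e^T\mu=1\}$ is a nonempty compact base of $K^*$. We normalize $\|e\|=1$. A point $y$ is feasible for $\eta$ exactly when

$$
V_\eta(y):=\max_{(\nu,\mu)\in\Delta}\{\mu^T(h-Ay)-\nu^TBy\}\le0.
$$

The function $\vartheta$ is Borel, because each set $\{\vartheta<\alpha\}$ is the projection of a $\sigma$-compact set. The superlevel sets of the suprema used below are projections of Borel sets. They are therefore universally measurable, and we integrate with respect to completed measures.

**Lemma 2.1** ([15]). *If $D$ is a nonempty compact convex subset of a Euclidean space and $f(y,z)$ is affine in each variable, then $\inf_{y\in\Re^m}\max_{z\in D}f(y,z)=\sup_{z\in D}\inf_{y\in\Re^m}f(y,z)$.*

The next fact is classical (compare [12]). We include its short proof.

**Lemma 2.2.** *The function $\vartheta$ is finite and Lipschitz in a neighborhood of every regular instance.*

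**Proof.** Let $y_0$ be a Slater point of a regular instance $\eta$. There is $\delta>0$ with $V_{\eta'}(y_0)\le-\delta$ for all $\eta'$ near $\eta$. On a smaller neighborhood, the sets $\{y:V_{\eta'}(y)\le0,\ c'^Ty\le c'^Ty_0\}$ lie in one ball. Otherwise, normalizing an unbounded sequence would give $\bar y\ne0$ with $(B\bar y,A\bar y)\in K$ and $c^T\bar y\le0$, and the solution set of $\eta$ would be unbounded.

Take $\eta',\eta''$ in this neighborhood at distance $\varepsilon$, and let $y'$ solve $\eta'$. Then $V_{\eta''}(y')\le C\varepsilon$, so $(\delta y'+C\varepsilon y_0)/(\delta+C\varepsilon)$ is feasible for $\eta''$. Hence $\vartheta(\eta'')\le\vartheta(\eta')+C'\varepsilon$. Exchanging $\eta'$ and $\eta''$ finishes the proof. ∎

## 3 Quantitative stability for full random two stage conic stochastic programs

We work with a compact form of the Lagrange dual. Let

$$
D:=\{z=(\nu,\mu,s):(\nu,\mu)\in K^*,\ s\ge0,\ e^T\mu+s=1\},
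$$

which is the convex hull of $\Delta\times\{0\}$ and $(0,0,1)$. For an instance $\eta$ define

$$
g(z):=B^T\nu+A^T\mu-sc,\qquad\Lambda(\eta):=\{z\in D:g(z)=0\}.
$$

Neither object depends on $h$. Diameters and the Hausdorff distance $d_H$ of subsets of $D$ are measured in the seminorm $|z|:=\|(\mu,s)\|$.

The main result uses two assumptions.

**Assumption 3.1.** The set $X$ is nonempty, compact and convex. There are $r\ge1$ and $C_0\ge1$ such that $|\theta(x,\xi)|\le C_0\langle\xi\rangle^r$ on $X\times\Xi$.

**Assumption 3.2.** We have $P=P_0+P_1$ for nonnegative measures $P_0,P_1$, either of which may vanish, with the following properties.

(a) $P_0$ is concentrated on a compact set $\Xi_0\subset\Xi$ such that $\eta(x,\xi)$ is regular for all $(x,\xi)\in X\times\Xi_0$.

(b) There are a $\sigma$-finite Borel measure $\pi$ and a nonincreasing function $\rho:[1,\infty)\to[0,\infty)$ such that

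$$
P_1(d\xi)\le\widehat P(d\xi):=\rho(\langle\xi\rangle)\,dc\,dA\,db\,\pi(dB,dT),\qquad\Gamma:=\int\langle\xi\rangle^{4r-3}\,\widehat P(d\xi)<\infty,
$$

where the integral extends over the whole data space.

Part (b) holds for every bounded density with bounded support, and for every nondegenerate Gaussian law conditioned on a set of positive probability. A point mass $\pi$ allows $B$ and $T$ to be deterministic under $P$.

A third assumption is optional. It improves the logarithmic factors and ensures that the perturbed problem has a solution.

**Assumption 3.3.** There is $C_1$ such that, for each $(x,\xi)\in X\times\Xi$, the instance $\eta(x,\xi)$ has a multiplier of norm at most $C_1$.

For bounded $X$, this implies the growth bound with $r=1$, because $\theta(x,\xi)=\mu^T(b-Tx)$.

Theorems 3.1 and 3.2 use none of these assumptions. Their constants $C$ depend only on $m$, $K$ and $e$. We begin with the dual feasible sets.

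**Theorem 3.1.** *There is a Borel function $\kappa(\eta)\in[0,\infty]$, depending only on $(c,A,B)$, with the following properties.*

*(i) If $\Lambda(\eta)$ and $\Lambda(\eta')$ are nonempty and $\kappa(\eta)<\infty$, then*

$$
d_H(\Lambda(\eta),\Lambda(\eta'))\le C\kappa(\eta)\|\eta-\eta'\|.
$$

*(ii) For every $B$ and every $t>0$,*

$$
\operatorname{vol}\{(c,A):\|(c,A)\|\le2,\ \kappa(\eta)>t\}\le Ct^{-2}.
$$

**Proof.** Put $\kappa(\eta)=0$ if $\Lambda:=\Lambda(\eta)$ is empty. Otherwise, for $j=1,\dots,m$, define

$$
D_j:=\{z\in D:g_i(z)=0\text{ for }i\ne j\},\qquad D_j^\pm:=\{z\in D_j:\pm g_j(z)\ge0\}.
$$

Each cap $D_j^\pm$ contains $\Lambda$. Let $H_j^\pm:=\max_{D_j}(\pm g_j)\ge0$ be its height, attained at $z_j^\pm$. Set

$$
\kappa(\eta):=\max_{j,\pm}\frac{\operatorname{diam}D_j^\pm}{H_j^\pm},
$$

with $\kappa(\eta)=\infty$ if some height is zero. Heights and diameters are upper semicontinuous on the closed set $\{\eta:\Lambda(\eta)\ne\emptyset\}$, so $\kappa$ is Borel. Note that $g(z_j^\pm)=\pm H_j^\pm\mathbf 1_j$.

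(i) Let $g'$ and $\Lambda'$ belong to $\eta'$, and put

$$
\varepsilon:=\max_{z\in D}\|g(z)-g'(z)\|_1\le C\|\eta-\eta'\|.
$$

First take $z'\in\Lambda'$. For each $j$, choose the cap whose sign is opposite to that of $g_j(z')$, or either cap if $g_j(z')=0$. Denote its height and maximizer by $H_j$ and $z_j$. With $t_j:=|g_j(z')|/H_j$, the point

$$
z:=\frac{z'+\sum_jt_jz_j}{1+\sum_jt_j}
$$

belongs to $\Lambda$, and $z'-z=\sum_jt_j(z-z_j)$. Since $z$ and $z_j$ lie in the same cap,

$$
|z'-z|\le\kappa\sum_jt_jH_j\le\kappa\varepsilon.
$$

Conversely, take $z\in\Lambda$. If some height is at most $2\varepsilon$, then $\operatorname{diam}\Lambda\le2\kappa\varepsilon$. By the first step, every point of $\Lambda'$ is then within $3\kappa\varepsilon$ of $z$.

Suppose that all heights exceed $2\varepsilon$. The vectors $g'(z_j^\pm)/H_j^\pm$ are within $\ell_1$-distance $1/2$ of $\pm\mathbf 1_j$. The support function of their convex hull is therefore at least $\|\cdot\|/2$, so this hull contains the $\ell_1$-ball of radius $1/2$. As $\|g'(z)\|_1\le\varepsilon$, there are $t_j^\pm\ge0$ with

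$$
g'(z)+\sum_{j,\pm}t_j^\pm g'(z_j^\pm)=0,\qquad\sum_{j,\pm}t_j^\pm H_j^\pm=2\varepsilon.
$$

The point $z':=(z+\sum t_j^\pm z_j^\pm)/(1+\sum t_j^\pm)$ lies in $\Lambda'$, and $|z'-z|\le\sum t_j^\pm|z_j^\pm-z|\le2\kappa\varepsilon$. Hence $d_H(\Lambda,\Lambda')\le3\kappa\varepsilon$.

(ii) It suffices to treat one cap. We take $D_j^+$; the other sign is symmetric. Fix $B$ and all entries of $(c,A)$ except $u:=(A_{\cdot j},-c_j)\in\Re^{l+1}$. Then $D_j$ is fixed, and we may suppose that it is nonempty. Write $\bar z:=(\mu,s)$ and

$$
H(u):=\max_{z\in D_j}\{B_{\cdot j}^T\nu+u^T\bar z\}.
$$

This function is convex, with a Lipschitz constant depending only on $D$. For $\bar e:=(e,1)$ we have $\bar e^T\bar z=1$ on $D$, so $H(u+\beta\bar e)=H(u)+\beta$. With $\delta:=3/t$, set

$$
\Theta(u):=\sum_{i=1}^{l+1}\big[H(u+\delta\mathbf 1_i)+H(u-\delta\mathbf 1_i)-2H(u)\big].
$$

Every summand is nonnegative, and $\Theta$ is constant along $\bar e$.

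Suppose that $\Lambda\ne\emptyset$ and $\operatorname{diam}D_j^+>tH(u)$. Then there are $z,z'\in D_j^+$ and $i$ with $\bar z_i-\bar z_i'>tH(u)$. Since $g_j\ge0$ on the cap,

$$
H(u+\delta\mathbf 1_i)\ge\delta\bar z_i,\qquad H(u-\delta\mathbf 1_i)\ge-\delta\bar z'_i.
$$

Thus $\Theta(u)\ge(\delta t-2)H(u)=H(u)$. All the parameters to be counted, including those of height zero, therefore lie in

$$
Z:=\{u:0\le H(u)\le\Theta(u)\}.
$$

For every $u$, the set $\{\beta:u+\beta\bar e\in Z\}$ has length $\Theta(u)$. Averaging over translations by $\beta\bar e$ with $0\le\beta\le1$ gives

$$
\operatorname{vol}\big(Z\cap[-2,2]^{l+1}\big)\le\int_{[-3,3]^{l+1}}\Theta(u)\,du.
$$

Every convex Lipschitz function $f$ on $\Re$ satisfies

$$
\int_\Re[f(a+\delta)+f(a-\delta)-2f(a)]\,da=\delta^2\big(f'(+\infty)-f'(-\infty)\big).
$$

Applying this to the $i$th summand of $\Theta$ in the $i$th variable bounds the volume by $C\delta^2$. Integration over the fixed entries proves (ii). ∎

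To pass to optimal values, we represent them as zeros of convex functions of one variable. This remains valid in the presence of a duality gap. Define

$$
\varphi_\eta(u):=\sup\{h^T\mu-su:z\in\Lambda(\eta)\},\qquad\Phi_{\sigma,\beta}\eta:=(c,\ A-\sigma ec^T,\ B,\ h+\beta e).
$$

**Lemma 3.1.** *Let $\sigma\ge0$ and $\beta\in\Re$, and suppose that $\alpha:=\vartheta(\Phi_{\sigma,\beta}\eta)$ is finite. Then $\Lambda(\eta)\ne\emptyset$, and the convex function*

$$
\chi(u):=\varphi_\eta(u)+\frac{\sigma u+\beta}{1+\sigma}
$$

*vanishes at $u_*:=(1+\sigma)\alpha+\beta$ and is nonnegative on $(-\infty,u_*]$.*

**Proof.** By Lemma 2.1 and the description of $D$ as a convex hull,

$$
\varphi_\eta(u)=\sup_{z\in D}\inf_y\{h^T\mu-su-y^Tg(z)\}=\inf_y\max\{V_\eta(y),\ c^Ty-u\}.
$$

For $u=(1+\sigma)a+\beta$ this gives

$$
\chi(u)=\inf_y\max\{V_\eta(y)+\sigma a+\beta,\ c^Ty-a\}.
$$

A point $y$ is feasible for $\Phi_{\sigma,\beta}\eta$ exactly when $V_\eta(y)+\sigma c^Ty+\beta\le0$.

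If $\chi(u)<0$, some $y$ makes both terms of the maximum negative. This $y$ is feasible and has $c^Ty<a$, so $\alpha<a$. Hence $\chi\ge0$ on $(-\infty,u_*]$, which also shows that $\Lambda(\eta)\ne\emptyset$.

Every feasible $y$ has $c^Ty\ge\alpha$, and therefore $V_\eta(y)+\sigma\alpha+\beta\le0$. Thus $\chi(u_*)\le c^Ty-\alpha$. A minimizing sequence gives $\chi(u_*)=0$. ∎

The next lemma says that few lines stay close to a convex curve along an interval.

**Lemma 3.2.** *Let $\varphi:\Re\to\Re$ be convex and let $U,t>0$. Consider the pairs $(\tau,\gamma)\in\Re^2$ for which there is a closed interval $I\subset[-U,U]$ of length $|I|>0$ with*

$$
|\varphi(u)+\tau u+\gamma|\le|I|/t\qquad(u\in I).
$$

*These pairs form a set of area at most $288\,U/t^2$.*

**Proof.** Let $\varphi'_+$ be the right derivative, and define the interval

$$
I_\tau:=\{u\in[-U,U]:|\varphi'_+(u)+\tau|\le6/t\}.
$$

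Suppose that $(\tau,\gamma)$ and $I$ are as in the statement. Comparison with the secants to the endpoints of $I$ shows that the middle third of $I$ lies in $I_\tau$. In particular $|I|\le3|I_\tau|$.

The values of $\varphi(u)+\tau u$ on $I_\tau$ form an interval of length at most $6|I_\tau|/t$, and $-\gamma$ is within $3|I_\tau|/t$ of this interval. For fixed $\tau$, the possible $\gamma$ thus have measure at most $12|I_\tau|/t$. Finally, $\int|I_\tau|\,d\tau=24U/t$ by Fubini's theorem. ∎

For a set $E$ of instances with finite values and for $\eta\in E$, define the pointwise Lipschitz constant

$$
G_E(\eta):=\sup_{\eta'\in E\setminus\{\eta\}}\frac{|\vartheta(\eta)-\vartheta(\eta')|}{\|\eta-\eta'\|}.
$$

All data, including $B$, may vary in this supremum. We put $G_E=0$ outside $E$.

**Theorem 3.2.** *Let $M\ge1$ and $E:=\{\eta:|\vartheta(\eta)|\le M\}$. For every $B$ and every $t\ge2$,*

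$$
\operatorname{vol}\{(c,A,h):\|(c,A,h)\|\le1,\ G_E(\eta)>t\}\le CM^3\,\frac{\log t}{t^2}.\tag{3.1}
$$

*If $E$ is replaced by its subset of instances that have a multiplier of norm at most $C_1$, the right side may be replaced by $C(1+C_1)^2M^2t^{-2}$.*

**Proof.** Suppose that $\|h\|\le2$, that $\kappa(\eta)<\infty$, and that $\Lambda(\eta)$ and $\Lambda(\eta')$ are nonempty. Replacing $h'$ by $h$ changes $\varphi_{\eta'}$ by at most $C\|h-h'\|$. For $|u|\le3M$, the function $z\mapsto h^T\mu-su$ is $CM$-Lipschitz in the seminorm $|\cdot|$. Theorem 3.1(i) therefore gives

$$
|\varphi_\eta(u)-\varphi_{\eta'}(u)|\le CM(1+\kappa(\eta))\|\eta-\eta'\|,\qquad|u|\le3M.\tag{3.2}
$$

For $(\sigma,\beta)\in[0,1]^2$, the affine bijection $\Phi_{\sigma,\beta}$ fixes $B$ and preserves volume in $(c,A,h)$. Its inverse is 2-Lipschitz and maps the cube $\|(c,A,h)\|\le1$ into the cube of radius 2. We claim that every $\eta$ in the larger cube satisfies

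$$
\operatorname{vol}\{(\sigma,\beta)\in[0,1]^2:G_E(\Phi_{\sigma,\beta}\eta)>t\}\le CM^3\min\Big\{1,\frac{(1+\kappa(\eta))^2}{t^2}\Big\}.\tag{3.3}
$$

We may assume that $\kappa(\eta)<\infty$. Let $(\sigma,\beta)$ belong to the set in (3.3). There is an instance $\eta'$ such that $\alpha:=\vartheta(\Phi_{\sigma,\beta}\eta)$ and $\alpha':=\vartheta(\Phi_{\sigma,\beta}\eta')$ lie in $[-M,M]$ and

$$
|\alpha-\alpha'|>\tfrac t2\|\eta-\eta'\|.
$$

Lemma 3.1 provides functions $\chi,\chi'$ with zeros $u_*,u_*'\in[-3M,3M]$. Let $I$ be the closed interval between these zeros, so that $|I|\ge|\alpha-\alpha'|$. Let $\delta$ be the right side of (3.2). Then $|\chi-\chi'|\le\delta$ on $I$.

At both endpoints of $I$ we have $\chi\le\delta$, so $\chi\le\delta$ on $I$ by convexity. If $u'_*<u_*$, then $\chi\ge0$ on $I$. If $u_*<u'_*$, then $\chi\ge\chi'-\delta\ge-\delta$ on $I$. In both cases

$$
\Big|\varphi_\eta(u)+\frac{\sigma}{1+\sigma}u+\frac{\beta}{1+\sigma}\Big|\le\delta\le\frac{CM(1+\kappa(\eta))}{t}\,|I|,\qquad u\in I.
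$$

The function $\varphi_\eta$ does not depend on $(\sigma,\beta)$. The map $(\sigma,\beta)\mapsto(\sigma,\beta)/(1+\sigma)$ is injective on $[0,1]^2$, with Jacobian $(1+\sigma)^{-3}\ge1/8$. Lemma 3.2 with $U=3M$ now proves (3.3).

Integrate (3.3) over the cube of radius 2. By Fubini's theorem and preservation of volume, the integral of its left side is at least the left side of (3.1). By Theorem 3.1(ii), the integral of its right side is

$$
\frac{CM^3}{t^2}\int_0^t2a\operatorname{vol}\{\|(c,A,h)\|\le2:\ 1+\kappa>a\}\,da\le CM^3\frac{\log t}{t^2}.
$$

This proves (3.1).

For the last assertion, let $\eta$ and $\eta'$ have values $\alpha,\alpha'\in[-M,M]$ and multipliers of norm at most $C_1$. Lemma 3.1 with $\sigma=\beta=0$ gives $\varphi_\eta(\alpha)=\varphi_{\eta'}(\alpha')=0$. If $(\nu,\mu)$ is the multiplier of $\eta$, then $(\nu,\mu,1)/(1+e^T\mu)\in\Lambda(\eta)$. When $\alpha'\le\alpha$, it follows that

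$$
\frac{\alpha-\alpha'}{1+lC_1}\le\varphi_\eta(\alpha')=\varphi_\eta(\alpha')-\varphi_{\eta'}(\alpha').
$$

When $\alpha\le\alpha'$, use the multiplier of $\eta'$ and evaluate at $\alpha$ instead. In either case (3.2) yields $G_E(\eta)\le C(1+C_1)M(1+\kappa(\eta))$ on the unit cube. Theorem 3.1(ii) completes the proof. ∎

We return to the stochastic program. From now on, constants may also depend on the data in the assumptions and on $p$, but not on $x$, $t$ or $Q$. The index $\iota$ distinguishes two versions of each estimate: $\iota=1$ is always allowed, and $\iota=0$ is allowed under Assumption 3.3.

For $(x,\xi)\in X\times\Xi$, let

$$
G_x(\xi):=\sup\frac{|\theta(x,\xi)-\theta(x',\xi')|}{\|\xi-\xi'\|+\langle\xi\rangle\|x-x'\|}.
$$

The supremum runs over all $(x',\xi')\in X\times\Xi$ other than $(x,\xi)$ with $\|\xi'-\xi\|\le\langle\xi\rangle$, and is zero if there are none.

**Proposition 3.1.** *Under Assumptions 3.1 and 3.2, $G_x(\xi)$ is bounded on $X\times\Xi_0$, and*

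$$
\int_{\{G_x>t\}}\langle\xi\rangle^r\,P(d\xi)\le C\,\frac{(\log t)^\iota}{t^2},\qquad x\in X,\ t\ge2.\tag{3.4}
$$

**Proof.** Since $X$ is bounded,

$$
\|\eta(x,\xi)-\eta(x',\xi')\|\le C\big(\|\xi-\xi'\|+\langle\xi\rangle\|x-x'\|\big).\tag{3.5}
$$

The instances arising from $X\times\Xi_0$ form a compact set of regular instances. By Lemma 2.2, a finite cover and (3.5), the quotients defining $G_x(\xi)$ on $X\times\Xi_0$ are uniformly bounded when the denominator is below some fixed positive number. The remaining quotients are bounded by Assumption 3.1. This proves the first assertion, and (3.4) for $P_0$.

For $P_1$, fix $R\ge1$ and $(B,T)$ of norm at most $R$. Put

$$
R':=\big(1+\max_{x\in X}\|x\|_1\big)R,\qquad M:=2^rC_0R^{r-1}.
$$

If $\xi\in\Xi$ and $\|\xi\|\le R$, then $\|\eta(x,\xi)/R'\|\le1$. Every $\xi'$ in the definition of $G_x(\xi)$ has $\langle\xi'\rangle\le2R$. Hence $\eta(x,\xi)/R'$ and $\eta(x',\xi')/R'$ belong to the set $E$ of Theorem 3.2, and to its smaller version when $\iota=0$. By homogeneity and (3.5),

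$$
G_x(\xi)\le C\,G_E(\eta(x,\xi)/R').
$$

The map $(c,A,b)\mapsto(c,A,b-Tx)/R'$ is a translation followed by a dilation. By Theorem 3.2, the proportion of the cube $\|(c,A,b)\|\le R$ on which $\xi\in\Xi$ and $G_x(\xi)>t$ is at most

$$
CR^{3r-3}t^{-2}(\log t)^\iota.
$$

For $t$ below a fixed constant, this holds trivially after enlarging $C$.

On at least half of the same cube we have $\langle\xi\rangle\ge R/2$. Consequently, for every open or closed ball $U$ about the origin of radius $R\ge1$,

$$
\int_{U\cap\Xi\cap\{G_x>t\}}\langle\xi\rangle^r\,d(\operatorname{vol}\otimes\pi)\le C\frac{(\log t)^\iota}{t^2}\int_U\langle\xi\rangle^{4r-3}\,d(\operatorname{vol}\otimes\pi).
$$

We may assume that $\pi\ne0$. Then $\Gamma<\infty$ forces $\rho$ to vanish at infinity, so each set $\{\xi:\rho(\langle\xi\rangle)>a\}$ with $a>0$ is empty or such a ball. Integration over $a$ bounds the contribution of $P_1$ by $C\Gamma t^{-2}(\log t)^\iota$. ∎

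Recall that $\ell(w)=\log(2+1/w)$. Define the increasing functions

$$
\omega_{p,\iota}(w):=\begin{cases}\big(w^2\ell(w)^\iota\big)^{p/(p+2)},&1\le p<2,\\ w\,\ell(w)^{(1+\iota)/2},&p=2,\\ w,&p>2,\end{cases}
$$

with $\omega_{p,\iota}(0):=0$. We can now state the main result.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, and let $r\le p<\infty$. Take $\iota=1$, or $\iota=0$ if Assumption 3.3 also holds. Then $S(P)$ is nonempty and compact. There is $L>0$ such that, for every probability measure $Q$ on $\Xi$ with $w:=W_p(P,Q)\le1$ and every $\varepsilon\ge0$,*

$$
|v(P)-v(Q)|\le\sup_{x\in X}|F_P(x)-F_Q(x)|\le L\,\omega_{p,\iota}(w),\tag{3.6}
$$

$$
S_\varepsilon(Q)\subset S(P)+\psi_P^{-1}\big(\varepsilon+2L\,\omega_{p,\iota}(w)\big)\mathbb B.\tag{3.7}
$$

*If $P_1=0$, then $\omega_{p,\iota}(w)$ may be replaced by $w$. Under Assumption 3.3, $S(Q)\ne\emptyset$.*

**Proof.** The measure $P$ has a finite $r$th moment, and so does $Q$ because $W_r(P,Q)\le1$. Hence $F_P$ and $F_Q$ are finite on $X$. We may assume that $w>0$.

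For $x\in X$, $\xi,\xi'\in\Xi$ and $t\ge2$, we have

$$
|\theta(x,\xi)-\theta(x,\xi')|\le\min\{G_x(\xi),t\}\|\xi-\xi'\|+C\langle\xi\rangle^r1_{\{G_x(\xi)>t\}}+C\|\xi-\xi'\|^r.\tag{3.8}
$$

Indeed, if $\|\xi-\xi'\|>\langle\xi\rangle$, the last term suffices by Assumption 3.1. Otherwise the first term suffices when $G_x(\xi)\le t$, and the second suffices when $G_x(\xi)>t$, again by Assumption 3.1.

Let $p'$ be the exponent conjugate to $p$. Integrate (3.8) against an optimal coupling. Hölder's inequality, (3.4) and $\mathbb E\|\xi-\xi'\|^r\le w^r\le w$ give

$$
|F_P(x)-F_Q(x)|\le w\,\|\min\{G_x,t\}\|_{L^{p'}(P)}+Ct^{-2}(\log t)^\iota+Cw.\tag{3.9}
$$

Integration of the tail bound (3.4) yields

$$
\|\min\{G_x,t\}\|_{L^{p'}(P)}\le\begin{cases}C\,t^{2/p-1}(\log t)^{\iota(1-1/p)},&1\le p<2,\\ C(\log t)^{(1+\iota)/2},&p=2,\\ C,&p>2.\end{cases}\tag{3.10}
$$

For $p>2$, let $t\to\infty$. For $p=2$, take $t=2/w$. For $p<2$, take

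$$
t=2\big(\ell(w)^\iota w^{-p}\big)^{1/(p+2)}.
$$

In the last two cases $t\ge2$ and $\log t\le C\ell(w)$. Each term on the right of (3.9) is then at most $C\omega_{p,\iota}(w)$, which proves (3.6). If $P_1=0$, choose a fixed $t$ above the bound for $G_x$ on $\Xi_0$. The middle term of (3.8) then vanishes $P$-almost surely, and the estimate is $Cw$.

By (3.4), $\sup_{x\in X}\mathbb E_P[\langle\xi\rangle G_x(\xi)]<\infty$. Since

$$
|\theta(x,\xi)-\theta(x',\xi)|\le\langle\xi\rangle G_x(\xi)\|x-x'\|,
$$

the function $F_P$ is Lipschitz on $X$. Thus $S(P)$ is nonempty and compact. For $x\in S_\varepsilon(Q)$, (3.6) gives $F_P(x)-v(P)\le\varepsilon+2L\omega_{p,\iota}(w)$, and (3.7) follows from Definition 2.2.

Under Assumption 3.3, let $(\nu,\mu)$ be a multiplier of $\eta(x,\xi)$ of norm at most $C_1$. Weak duality gives

$$
\theta(x,\xi)-\theta(x',\xi)\le\mu^TT(x'-x)\le C\langle\xi\rangle\|x-x'\|.
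$$

Hence $F_Q$ is continuous on $X$, and $S(Q)\ne\emptyset$. ∎

When $P_0=0$, the constant $L$ depends only on the dimensions and on $K,e,X,r,p,C_0,\Gamma$, and also on $C_1$ if $\iota=0$. It involves no condition number of the second stage problems.

Taking $p=1$ gives the following statement in the metrics used in [2].

**Corollary 3.1.** *Let Assumptions 3.1 and 3.2 hold with $r=1$. There is $L$ such that, whenever $w:=\zeta_1(P,Q)\le1$,*

$$
|v(P)-v(Q)|\le\begin{cases}L\,w^{2/3}\ell(w)^{1/3}&\text{in general},\\ L\,w^{2/3}&\text{under Assumption 3.3},\\ L\,w&\text{if }P_1=0.\end{cases}
$$

*For measures with finite third moments, the same holds with $\zeta_3$ in place of $\zeta_1$.*

We turn to sharpness. Consider (1.3) with all dimensions equal to one, $X=\{0\}$ and $B=T=0$. A scenario is then a triple $(c,a,b)$, and

$$
\theta=\min\{cy:ay\ge b\}=bc/a\qquad(a>0,\ c\ge0).
$$

Call $\Xi$ *admissible* if it is closed and convex, all its scenarios give regular instances, and all dual solutions have norm at most one. An admissible set satisfies all the structural hypotheses of [2, Theorem 3.3]. It also satisfies our Assumptions 3.1 (with $r=1$) and 3.3.

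**Theorem 3.4.** *For this model the following statements hold.*

*(i) Let $1\le p<\infty$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$. There are an admissible $\Xi$ and probability measures $P,Q_j$ on $\Xi$, with all moments finite, such that*

$$
w_j:=\zeta_3(P,Q_j)+W_p(P,Q_j)\to0,\qquad|v(P)-v(Q_j)|/\omega(w_j)\to\infty.
$$

*(ii) Let $1\le p\le2$, and let $\omega>0$ satisfy $\omega(w)=o(\omega_{p,0}(w))$ as $w\downarrow0$. There are an admissible $\Xi$ and probability measures $P,Q_j$ on $\Xi$, with all moments finite, such that $P$ satisfies Assumption 3.2 and*

$$
w_j:=W_p(P,Q_j)\to0,\qquad|v(P)-v(Q_j)|/\omega(w_j)\to\infty.
$$

*For $p=1$, the same is true with $w_j:=\zeta_3(P,Q_j)$.*

*(iii) There are a bounded Borel set $\Xi$ and a measure $P$ satisfying Assumptions 3.1 and 3.2 with $r=1$ such that, for every $1\le p\le2$,*

$$
\limsup_{W_p(P,Q)\downarrow0}\frac{|v(P)-v(Q)|}{\omega_{p,1}(W_p(P,Q))}>0.
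$$

**Proof.** Take positive numbers $q_j$ with $q_1\le1/8$ and $q_{j+1}\le q_j/2$. Their piecewise linear interpolant $q$ on $[1,\infty)$ is convex and decreasing. Let

$$
\Xi_q:=\{(c,a,b):b\ge1,\ q(b)\le c\le a\}.
$$

This set is closed and convex. At each of its points the Slater condition holds and $y=b/a$ is the unique solution. The dual solutions satisfy $|\nu|\le\mu=c/a\le1$. So $\Xi_q$ is admissible.

(i) Let $P$ give mass $2^{-j}$ to $(q_j,q_j,j)$ for $j\ge1$. Obtain $Q_j$ by doubling the coordinate $a$ of the $j$th atom. Then

$$
v(P)-v(Q_j)=j2^{-j-1},\qquad W_p(P,Q_j)\le q_j,\qquad\zeta_3(P,Q_j)\le j^22^{-j}q_j\le2q_j.
$$

It suffices to choose $q_j$ so small that $\omega(3q_j)\le2^{-j-1}$.

Parts (ii) and (iii) share a computation. Let $\Xi$ be a set on which $a>0$ and $b,c\ge0$, and which is preserved when $a$ increases. Let $Z\subset\Xi$ be Borel, $0<a_0\le1/4$ and $\iota\in\{0,1\}$. Suppose that on $[a_0,1]$:

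- the $a$-marginal of $1_ZP$ has a density at most $Ca\ell(a)^\iota$;
- the $a$-marginal of $\theta1_ZP$ has a density at least $m_0a\ell(a)^\iota$.

Obtain $Q$ by replacing $a$ with $a+\delta(a)$ on $Z$, where

$$
\delta(a):=a_0\,1_{[a_0,2a_0]}(a)\quad(p<2),\qquad\delta(a):=\frac{a_0^2}{a}\,1_{[a_0,1]}(a)\quad(p=2).
$$

Since $\delta(a)\le\min\{a,a_0\}$, this lowers $\theta$ by at least $\theta\delta(a)/(2a)$, and $W_p(P,Q)\le a_0$. Moreover,

$$
v(P)-v(Q)\ge\frac{m_0}2\int\delta(a)\ell(a)^\iota\,da,\qquad W_p(P,Q)^p\le C\int\delta(a)^pa\,\ell(a)^\iota\,da.
$$

For $p<2$, the two integrals have orders $a_0^2\ell(a_0)^\iota$ and $a_0^{p+2}\ell(a_0)^\iota$. For $p=2$, they have orders $a_0^2\ell(a_0)^{1+\iota}$ and $a_0^4\ell(a_0)^{1+\iota}$. As $\omega_{p,\iota}$ is increasing, both cases give

$$
v(P)-v(Q)\ge C^{-1}m_0\,\omega_{p,\iota}(W_p(P,Q)).\tag{3.11}
$$

(ii) Let $P$ have a density proportional to $\exp(-b)$ on $\Xi_q\cap\{a\le1\}$. Assumption 3.2 holds with $P_0=0$ and a point mass $\pi$. The normalizing factor lies between two positive absolute constants.

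Take $Z=\Xi_q\cap\{j\le b\le j+1\}$ and $a_0=2q_j$. For $a\in[a_0,1]$ and $b\in[j,j+1]$, every $c\in[a/2,a]$ is allowed and gives $\theta\ge1/2$. The computation thus applies with $\iota=0$ and $m_0=C^{-1}\exp(-j)$, and defines $Q_j$. Choose $q_j$ so small that

$$
\omega(w)\le\exp(-2j)\,\omega_{p,0}(w)\qquad\text{for }0<w\le2(j+1)^2q_j.
$$

The assertion for $W_p$ follows from (3.11).

Let $p=1$. The moved scenarios and their images have norm at most $j+1$, so

$$
\zeta_3(P,Q_j)\le(j+1)^2\int_Z\delta\,dP\le(j+1)^2\min\{a_0,Ca_0^3\}\to0.
$$

Therefore

$$
v(P)-v(Q_j)\ge C^{-1}\exp(-j)\,a_0^2\ge C^{-1}\exp(-j)(j+1)^{-4/3}\zeta_3(P,Q_j)^{2/3},
$$

and the same choice of $q_j$ proves the assertion for $\zeta_3$.

(iii) Let $\Xi:=\{0<a\le2,\ 0\le b,c\le1,\ bc\le a\}$, and let $P$ be uniform on $\Xi\cap\{a\le1\}$. Then $0\le\theta\le1$, and Assumptions 3.1 and 3.2 hold. The perturbations above keep $a\le2$, so they remain in $\Xi$.

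For $a\le1$, the section of $\Xi$ at $a$ has area $a(1-\log a)$. The part of it where $\theta\ge1/2$ has area $\frac a2(1-\log2-\log a)$. Both areas are of order $a\ell(a)$. Thus (3.11) holds with $Z=\Xi$, $\iota=1$ and a fixed $m_0>0$. Now let $a_0\downarrow0$. ∎

With $\omega(w)=w$, part (ii) disproves (1.4) under the hypotheses of [2], even for a nominal measure with a bounded density in $(c,a,b)$ and exponential tails.

## 4 Empirical approximations with inexact data

Let $\xi_1,\dots,\xi_N$ be independent with law $P$. Suppose that only approximations $\tilde\xi_1,\dots,\tilde\xi_N\in\Xi$ are available. They may depend on the whole sample in an arbitrary way. Let $\widetilde P_N$ be their empirical measure, and put

$$
\varepsilon_N:=\Big(\frac1N\sum_{i=1}^N\|\xi_i-\tilde\xi_i\|^p\Big)^{1/p},\qquad\delta_N:=\Big(\frac{\log N}{N}\Big)^{1/2}.
$$

For exact data, bounded $\Xi$ and a regular second stage, the rate $\delta_N$ appears in [2, Theorem 4.2]. For exact data and definable integrands, Vapnik-Chervonenkis theory gives rates without continuity assumptions [9]. The next theorem shows that data errors enter linearly, even though $\theta$ may be discontinuous.

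**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, let $P$ have bounded support, and let $p>2$ with $r\le p<\infty$. There is $L>0$ such that, for every $N\ge2$, the following holds on an event of probability at least $1-1/N$. For all approximations with $\varepsilon_N\le1$,*

$$
|v(P)-v(\widetilde P_N)|\le L(\delta_N+\varepsilon_N),\qquad S(\widetilde P_N)\subset S(P)+\psi_P^{-1}\big(L(\delta_N+\varepsilon_N)\big)\mathbb B.
$$

**Proof.** Choose $x_0\in X$ and $a>0$ such that $X$ contains the ball of radius $a$ about $x_0$ in its affine hull. Let $X_N\subset X$ be an $(a/N)$-net with at most $CN^n$ points, one of which is some $x^*\in S(P)$.

Put $t:=2\delta_N^{-1/p'}$. Since $p'<2$, we have $t^{-2}\log t\le C\delta_N$. For each $x\in X_N$, apply Hoeffding's inequality to the three $P$-essentially bounded functions

$$
\theta(x,\cdot),\qquad1_{\{G_x>t\}},\qquad\min\{G_x,t\}^{p'}.
$$

Use (3.4), (3.10), the identity $t^{p'}\delta_N=2^{p'}$ and a union bound. With probability at least $1-1/N$, the exact empirical measure $P_N$ then satisfies, for all $x\in X_N$,

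$$
|F_{P_N}(x)-F_P(x)|\le C\delta_N,\qquad P_N(G_x>t)\le C\delta_N,\qquad\mathbb E_{P_N}\big[\min\{G_x,t\}^{p'}\big]\le C.
$$

Work on this event and write $\widetilde F:=F_{\widetilde P_N}$. Averaging (3.8) over the pairs $(\xi_i,\tilde\xi_i)$ and applying Hölder's inequality gives

$$
|\widetilde F(x)-F_P(x)|\le C(\delta_N+\varepsilon_N),\qquad x\in X_N.\tag{4.1}
$$

At $x=x^*$ this yields $v(\widetilde P_N)\le v(P)+C(\delta_N+\varepsilon_N)$.

Now let $x\in X$, and choose $\hat x\in X_N$ within $a/N$ of $(1-1/N)x+x_0/N$. Then $\hat x=(1-1/N)x+x'/N$ for some $x'\in X$. The function $\widetilde F$ is convex, since the constraint in (1.2) is jointly convex in $(x,y)$. By Assumption 3.1 and $\varepsilon_N\le1$, we have $|\widetilde F|\le C$ on $X$. Hence $\widetilde F(\hat x)\le\widetilde F(x)+C/N$.

Since $F_P$ is Lipschitz, (4.1) gives

$$
F_P(x)\le F_P(\hat x)+C/N\le\widetilde F(x)+C(\delta_N+\varepsilon_N).
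$$

Taking the infimum over $x$ proves the other half of the value estimate. For $x\in S(\widetilde P_N)$, the same inequality gives $F_P(x)-v(P)\le C(\delta_N+\varepsilon_N)$, which proves the inclusion. ∎

## 5 Conclusions

For conic programs with full random recourse and a compact convex first stage set, a density condition on the nominal distribution can replace the constraint qualifications of stability theory. Under linear growth of the recourse function, the optimal value satisfies a Lipschitz estimate in $W_p$ for every $p>2$, and the optimal moduli for $1\le p\le2$ are those of Theorem 3.3. The Fortet-Mourier estimate of [2] fails in general. With bounded multipliers and the density condition, its sharp replacement has exponent $2/3$. We have not determined how the constants depend on the dimensions, or whether the moment order $4r-3$ can be lowered when $r>1$.
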